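# The Cost of Sampling in Continuous-time Prediction: A Sharp Lower Bound for Smooth Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a continuous-time process over a whole time-interval when each past interval is recorded on a grid of $2^J$ equal steps. For paths of Besov smoothness $s$, wavelet approximation suggests a discretization error of order $2^{-sJ}$, and this order appears in the error bound for the functional wavelet-kernel predictor. We show that it fails for every non-zero, $\alpha$-mixing, stationary Gaussian process with $s>1/2$. The root mean square distance between the best predictors based on the grid and on the continuous record is never $o(2^{-J/2})$, whether one conditions on the last interval or on the entire past.

For the entire past we find the best constant. Asymptotically, and on average over $J$, sampling costs at least $\kappa(s)$ grid steps of lead time, for an explicit function $\kappa$. This function increases with the smoothness and becomes linear at $s=\log_2(1+\sqrt2)$. Geometrically mixing processes approach the bound. We also construct geometrically mixing Gaussian processes with infinitely differentiable paths whose discretization error tends to zero arbitrarily slowly.

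*Some key words:* Aliasing; $\alpha$-mixing; Besov spaces; Continuous-time prediction; Lower bounds; Quadrature mirror filters; Wavelets.

## 1. INTRODUCTION

Suppose that a real-valued process $X=(X(t);\,t\in\mathbb R)$ has been recorded up to the present, and that its course over the next time-interval of length $\delta$ is to be predicted. It is customary to cut the record into segments
$$Z_i(t)=X(t+(i-1)\delta),\qquad 0\le t\le\delta,$$
and to predict $Z_{n+1}$ from $Z_1,\dots,Z_n$ (see, e.g., Bosq, 2000). In practice the segments are known only on a grid. Part of the prediction error is due to the grid, and this part remains however many segments are available.

Antoniadis, Paparoditis & Sapatinas (2005) proposed a wavelet-kernel predictor for this setting. For $\alpha$-mixing segments in a Besov space $B^s_{p,q}$, sampled at $2^J$ points, their Theorem 3.1(ii) bounds its distance from $\mathbb E(Z_{n+1}\mid Z_n)$ by
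$$O\Big(2^{J/2}(\log n/n)^{1/(2+2^J)}+2^{-sJ}\Big).\tag{1}$$
The second term is the error of wavelet approximation of the curve to be predicted. However, the grid also acts on the curve on which one conditions, and the proof of (1) treats conditioning on the sampled values as conditioning on $Z_n$. We ask how small the resulting error can be.

The closest earlier results known to us concern special spectra. Cambanis & Masry (1988) found the asymptotic error of predictors based on finitely many samples, for rational spectral densities and at most one mean-square derivative. Brockwell, Ferrazzano & Klüppelberg (2013) described the Wold representation of a finely sampled continuous-time ARMA process. They also obtained the asymptotic spectrum and innovation variance of the samples when the spectral density is regularly varying. We know of no lower bound that covers all processes of a given smoothness.

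We give such a bound for non-zero, $\alpha$-mixing, stationary Gaussian processes with paths in $B^s_{p,q}$, $s>1/2$. No regularity of the spectral density is assumed. For each such process, the discretization error is at least a constant times $2^{-J/2}$ for infinitely many $J$. When the entire past is used, the best constant is given by
$$\kappa(s)=\begin{cases}\dfrac{(2^s-\sqrt2)^2}{4^s-1},& \tfrac12<s\le s_*,\\[2mm] \dfrac{\sqrt2-1}{2}+\dfrac{\log 2}{2}\,(s-s_*),& s\ge s_*,\end{cases}\qquad s_*=\log_2(1+\sqrt2).\tag{2}$$
Smoothness therefore raises the least possible cost of sampling.

The argument uses the fact that the innovations of the samples on two consecutive grids are linked by an orthonormal wavelet filter. Related constructions appear in Meyer, Sellan & Taqqu (1999) and Didier & Pipiras (2008). We show that smoothness constrains the mean log-gain of these filters, that the prediction loss dominates a regularized form of their delay, and that the resulting extremal problem can be solved exactly.

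Section 2 defines the discretization errors. Section 3 states the lower bounds, Section 4 gives the examples, and Section 5 concludes. The formal assumptions and the proofs are in the Appendix.

## 2. PRELIMINARIES AND NOTATIONS

### 2.1 Generalities

We take $\delta=1$, place the present at time $0$, and put $\Delta_J=2^{-J}$. The process $X$ is centred, stationary and Gaussian. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P)$, in which conditional expectations of $X(t)$ are orthogonal projections. We use four closed linear spans:

- $\mathcal S$, spanned by $X(u)$, $-1\le u\le0$ (the last segment);
- $\mathcal S_J$, spanned by $X(-k\Delta_J)$, $0\le k\le 2^J$ (its samples);
- $\mathcal P$, spanned by $X(u)$, $u\le0$ (the entire past);
- $\mathcal P_J$, spanned by $X(-k\Delta_J)$, $k\ge0$ (its samples).

Let $W(t)$, $W_J(t)$, $V(t)$ and $V_J(t)$ be the squared distances from $X(t)$ to these spaces, in the same order. The present value $X(0)$ is always among the samples. Omitting it can only increase the errors below.

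### 2.2 Discretization errors

Define
$$\Lambda_J=\int_0^1\{W_J(t)-W(t)\}\,dt,\qquad L_J=\int_0^1\{V_J(t)-V(t)\}\,dt .$$
Then $\Lambda_J$ is the least integrated mean square error with which $\mathbb E(Z_{n+1}\mid Z_n)$ can be approximated by a function of the samples of $Z_n$. Likewise, $L_J$ is the least error with which the best predictor from the continuous past can be approximated by a function of all past samples. Both allow the law of $X$ to be known.

If $Z=(Z_i)$ is a Markov chain, as in the usual autoregressive model, the two targets coincide. In that case $\Lambda_J\ge L_J$, and $L_J$ bounds from below the error of every predictor computed from the samples, for every $n$.

There is a natural unit for $L_J$. A continuous record that stops at time $-\tau$ has excess error
$$\int_0^1\{V(t+\tau)-V(t)\}\,dt\sim\tau V(1),\qquad \tau\to0 .$$
We therefore call
$$\ell_J=\frac{L_J}{\Delta_JV(1)}$$
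the *lead time lost by sampling*, measured in grid steps.

## 3. LOWER BOUNDS

In this section $X$ is a non-zero, $\alpha$-mixing, stationary Gaussian process with paths in $B^s_{p,q}$, where $s>1/2$. These are Assumptions (A1)–(A2) of the Appendix. They imply $W(1)\ge V(1)>0$.

### 3.1 Conditioning on the last segment

**Theorem 3.1.** *Under (A1)–(A2),*
$$\limsup_{J\to\infty}\,2^J\Lambda_J\ \ge\ (2^{-1/2}-2^{-s})^2\,W(1)>0 .$$

**Remark 3.1.** The exponent cannot be improved. Take the spectral density $(1+\lambda^2)^{-d}$, with an integer $d>s+1/2$. The best predictor is a linear combination of $X(0),\dots,X^{(d-1)}(0)$, and backward differences estimate these with mean square error $O(\Delta_J)$. Hence $\Lambda_J=O(2^{-J})$. The threshold $1/2$ cannot be lowered either, since the Ornstein–Uhlenbeck process has every smoothness below $1/2$ and has $\Lambda_J=L_J=0$.

### 3.2 Conditioning on the entire past

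The next theorem is our main result.

**Theorem 3.2.** *Under (A1)–(A2), with $\kappa$ given by (2),*
$$\limsup_{J\to\infty}\ell_J\ \ge\ \liminf_{J\to\infty}\frac1J\sum_{j=0}^{J-1}\ell_j\ \ge\ \kappa(s).$$

Some values of the bound are as follows.

| $s$ | 0.75 | 1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $\kappa(s)$ | 0.039 | 0.114 | 0.286 | 0.460 | 0.806 | 1.499 |

For infinitely differentiable paths, the averages of $\ell_j$ tend to infinity.

**Remark 3.2.** The bound (1) is stated almost surely, while ours are in mean square. Suppose that $Z$ is Markov. The error of any predictor at horizon $t$ is then a function of the samples plus an independent normal variable with variance $V_J(t)-V(t)$. For some $t$, its absolute value therefore exceeds $L_J^{1/2}/2$ with probability at least $0.6$, for every $n$. So the term $2^{-sJ}$ is not restored by passing to almost sure statements.

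**Remark 3.3.** Antoniadis et al. (2005) assume compactly supported coefficients. Our lower bounds persist for bounded processes $\Psi(X)$, where $\Psi$ is bounded and strictly increasing with a bounded continuous derivative, for example $\Psi=\tanh$.

To see this, let $R$ be the difference between the predictors of $X(t)$ from the continuous and the sampled record. It is a function of the former and is independent of the latter. Let $M$ be the best predictor of $\Psi(X(t))$ from the continuous record, and let $Y$ be any square integrable function of the samples. Gaussian integration by parts gives
$$\langle M-Y,R\rangle=\langle\Psi(X(t)),R\rangle=\mathbb E\Psi'(X(0))\,\|R\|^2 .$$
The errors for $\Psi(X)$ are thus at least $\{\mathbb E\Psi'(X(0))\}^2$ times $\Lambda_J$ and $L_J$, respectively.

### 3.3 Orthonormal scaling coefficients

Point samples are the coefficients of an interpolating wavelet basis. One may ask whether an orthonormal basis does better. Let $\phi$ be a real, compactly supported, orthonormal scaling function that vanishes on $(-\infty,0)$, with
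$$\int_{\mathbb R}\phi(u)\,du=1,\qquad \phi(u)=2\sum_{l\ge0}\mu_l\,\phi(2u-l).$$
Put $\mu(z)=\sum_l\mu_lz^l$ and
$$\xi_J(t)=\int_{\mathbb R} X(t-\Delta_Ju)\phi(u)\,du,\qquad s_\phi=-\frac1{2\pi}\int_{-\pi}^{\pi}\log_2|\mu(e^{i\theta})|\,d\theta .$$
Since $|\mu|^2$ has mean $1/2$ on the unit circle, Jensen's inequality gives $s_\phi\ge1/2$. For the Haar basis, $s_\phi=1$.

**Theorem 3.3.** *Assume (A1)–(A2), and let $\mathcal P_J$ be spanned instead by $\xi_J(-k\Delta_J)$, $k\ge0$, that is, by coefficients supported in the past, without boundary correction. Then Theorem 3.2 holds with $\kappa(s+s_\phi)$ in place of $\kappa(s)$.*

## 4. EXAMPLES

### 4.1 Processes that approach the bound

We return to point samples, and consider Matérn spectra with a log-periodic modulation,
$$f(\lambda)=(1+\lambda^2)^{-\beta/2}\exp\psi\big(\tfrac12\log(1+\lambda^2)\big).\tag{3}$$
Here $\beta>2$, and $\psi$ is a real trigonometric polynomial of period $\log2$.

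**Theorem 4.1.** *Let $s>1/2$, $1\le p,q\le\infty$ and $\epsilon>0$. There is a stationary Gaussian process with spectral density of the form (3) that has paths in $B^s_{p,q}$, is geometrically $\alpha$-mixing, and satisfies*
$$\limsup_{J\to\infty}\ell_J\le\kappa(s)+\epsilon .$$

Thus $\kappa(s)$ is the infimum, over the class (A1)–(A2), of each of the two limits in Theorem 3.2.

**Remark 4.1.** For $s\le s_*$, the filter that solves the extremal problem has squared gain proportional to
$$Q_\nu(e^{i\theta})=\frac{\cos^2(\theta/2)\,\{1-\nu\sin^2(\theta/2)\}}{1-(\nu/2)\sin^2\theta},\qquad 0\le\nu\le1.\tag{4}$$
This family runs from the Haar filter at $\nu=0$ to the second-order Butterworth filter at $\nu=1$ (see Herley & Vetterli, 1993). The latter is reached at $s=s_*$. Beyond this point, further smoothness is obtained most cheaply by a narrow and deep notch at $\theta=\pi$, which explains the linear branch of (2).

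### 4.2 Arbitrarily slow convergence

Smoothness and mixing give no upper bound on the discretization error.

**Theorem 4.2.** *For every sequence $\epsilon_J\to0$, there is a stationary Gaussian process with infinitely differentiable paths such that $Z$ is a geometrically $\alpha$-mixing Markov chain and*
$$\Lambda_J\ge L_J\ge\epsilon_J\qquad\text{for all large }J.$$

## 5. CONCLUSIONS

For non-zero, $\alpha$-mixing, stationary Gaussian processes of smoothness $s>1/2$, the discretization term in a bound such as (1) is at best of order $2^{-J/2}$, and at worst it decreases arbitrarily slowly. For the entire past, the least asymptotic cost is exactly $\kappa(s)$ grid steps.

Three restrictions should be kept in mind. We assume that $X$ itself is stationary, which is stronger than stationarity of $Z$. The lower bounds hold along a subsequence of resolutions or on average, and are not asserted for each $J$. Finally, for conditioning on one segment we have determined the best exponent but not the best constant.

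## APPENDIX

### Main Assumptions

**Assumption (A1):** $X$ is centred, stationary, Gaussian, continuous in mean square and not identically zero, and $Z$ is $\alpha$-mixing.

**Assumption (A2):** For some $s>1/2$ and $1\le p,q\le\infty$, the paths of $Z_1$ lie almost surely in $B^s_{p,q}[0,1]$.

Below, $C$ denotes positive constants that may depend on the process but not on the resolution.

Mixing makes the remote past trivial. Hence $V(1)>0$, and $\mathbb EX(t)X(0)=\int_{\mathbb R} e^{it\lambda}f(\lambda)\,d\lambda$ with $\log f(\lambda)/(1+\lambda^2)$ integrable (see Dym & McKean, 1976). By mean-square continuity and Dini's theorem, $V_J\downarrow V$ and $W_J\downarrow W$ uniformly on $[0,2]$. Also $V(0)=W(0)=0$.

Fix an integer $n_0>s$, and let $\nabla_h$ be the backward difference with step $h$. Since $B^s_{p,q}\subset B^s_{1,\infty}$, the seminorm
$$\sup_{0<h\le 1/(2n_0)}h^{-s}\int_{1/2}^1|\nabla_h^{n_0}X(t)|\,dt$$
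is almost surely finite. By Fernique's theorem it has finite mean. Stationarity and normality then give
$$\|\nabla_h^{n_0}X(0)\|\le Ch^s.\tag{5}$$
Averaging the square of (5) over $0<h<1/R$ gives $\int_{|\lambda|>R}f(\lambda)\,d\lambda\le CR^{-2s}$. Fix $\gamma$ with $1<\gamma<\min(2s,2)$. Then $f$ has a moment of order $\gamma$, so
$$\|X(u)-X(0)\|^2\le C|u|^\gamma,\qquad u\in\mathbb R.\tag{6}$$

### Proof of Theorem 3.1

Let $\mathcal S_j'$ be spanned by $X(-k\Delta_j)$, $1\le k\le2^j$, and let $\tilde\sigma_j>0$ be the distance from $X(0)$ to $\mathcal S'_j$. By (5), $\tilde\sigma_j=O(2^{-sj})$. Let $e_j$ be the normalized residual of $X(0)$ on $\mathcal S_j'$, and put $\tilde c_j(t)=\langle X(t),e_j\rangle$.

Shifting $\mathcal S_j'$ forward by $\Delta_j$ gives a subspace of $\mathcal S_j$. Therefore
$$\tilde c_j(t)^2=\operatorname{dist}^2(X(t),\mathcal S_j')-W_j(t)\ge W_j(t+\Delta_j)-W_j(t).$$
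Writing $\|\cdot\|_2$ for the norm of $L^2[0,1]$, we obtain
$$\|\tilde c_j\|_2^2\ge\int_1^{1+\Delta_j}W_j(t)\,dt-\int_0^{\Delta_j}W_j(t)\,dt=\Delta_j\{W(1)+o(1)\}.$$
Hence $u_j=\tilde\sigma_j/\|\tilde c_j\|_2=O(2^{(1/2-s)j})$, and so $\liminf u_{j+1}/u_j\le2^{1/2-s}$.

The projection of $X(t)$ on $\mathcal S_j$ is $\tilde c_j(t)e_j$ plus an element of $\mathcal S_j'\subset\mathcal S_{j+1}'$. Moreover, $\langle e_j,e_{j+1}\rangle=\tilde\sigma_{j+1}/\tilde\sigma_j$. The difference of the projections of $X(t)$ on $\mathcal S$ and on $\mathcal S_j$ thus has inner product
$$\tilde c_{j+1}(t)-(\tilde\sigma_{j+1}/\tilde\sigma_j)\,\tilde c_j(t)$$
with the unit vector $e_{j+1}$. By the triangle inequality,
$$\Lambda_j^{1/2}\ge\|\tilde c_{j+1}\|_2\,(1-u_{j+1}/u_j).$$
It follows that $\limsup 2^j\Lambda_j\ge\frac12W(1)(1-2^{1/2-s})^2$, which is the assertion. $\square$

### An extremal problem for filters

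From now on, an integral without a differential is the mean over the unit circle $z=e^{i\theta}$. Let $\mathcal Q$ be the class of measurable functions $Q$ with values in $[0,1]$, even in $\theta$, such that $Q(z)+Q(-z)=1$ and $I(Q)=\int\log(1/Q)<\infty$. For $0<r<1$, put
$$T_r(Q)=\int\frac{\log(1/Q)}{|1-rz|^2}-\frac1{1-r^2}\log\frac2{1+r^2},\qquad T(Q)=\int\frac{\log(1/Q)}{|1-z|^2}-\frac12 .$$
Since $|1-rz|^2\ge r|1-z|^2$, we have $\limsup_{r\uparrow1}T_r(Q)\le T(Q)$.

**Lemma A.1.** *Let $s>1/2$ and $\beta=2s+1$.*

*(i) There is $\nu\in(0,1]$ such that, as $r\uparrow1$ and uniformly in $Q\in\mathcal Q$,*
$$T_r(Q)\ge\kappa(s)+\frac\nu4\{I(Q)-\beta\log2\}-o(1).$$

*(ii) For each $\epsilon>0$, some $Q\in\mathcal Q$ has $I(Q)=\beta\log2$ and $T(Q)\le\kappa(s)+\epsilon$.*

*Proof.* For $0\le x\le1$ and $k=1,2$,
$$-\int\log\Big(1-x\sin^2\frac{k\theta}2\Big)=2\log\frac2{1+\sqrt{1-x}},\qquad -\int\frac{\log(1-x\sin^2\frac{k\theta}2)}{|1-z|^2}=\frac k2\big(1-\sqrt{1-x}\big).$$
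Both formulae follow by differentiating in $x$ and using $\int(1-x\sin^2(k\theta/2))^{-1}=(1-x)^{-1/2}$. In the second, for $k=2$, first replace the weight by its average over $\pm z$, which is $1/(2\sin^2\theta)$.

Put $a=\sqrt{1-\nu}$, $b=\sqrt{1-\nu/2}$ and $R=(1+b)/(1+a)$. Applying the formulae to the three factors of (4) gives
$$I(Q_\nu)=2\log(2R),\qquad T(Q_\nu)=b-\frac{1+a}2=\frac{(R-1)^2}{R^2-1/2}.$$
The last equality holds because $2b^2=1+a^2$ yields $1+a=(2R-1)/(R^2-1/2)$.

As $\nu$ goes from $0$ to $1$, $R$ moves continuously from $1$ to $2^{s_*-1/2}$. If $s\le s_*$, choose $\nu$ with $R=2^{s-1/2}$. Otherwise choose $\nu=1$. In both cases,
$$\kappa(s)=T(Q_\nu)+\frac\nu4\{\beta\log2-I(Q_\nu)\}.\tag{7}$$

(i) For $0<r\le1$, let
$$w_r(z)=\frac1{|1-rz|^{2}}-\frac{\nu}{(1+r)^{2}}\ge0,\qquad Q_r^*(z)=\frac{w_r(z)}{w_r(z)+w_r(-z)} .$$
Then $Q_1^*=Q_\nu$. Gibbs' inequality, applied to each pair $\{z,-z\}$, gives $\int w_r\log(1/Q)\ge\int w_r\log(1/Q_r^*)$. Hence
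$$\int\frac{\log(1/Q)}{|1-rz|^2}\ge\int w_r\log(1/Q^*_r)+\frac\nu4I(Q).$$
The first term on the right does not involve $Q$. By Fatou's lemma, its lower limit as $r\uparrow1$ is at least $T(Q_\nu)+\frac12-\frac\nu4I(Q_\nu)$. Now use (7).

(ii) For $s\le s_*$, take $Q_\nu$. For $s>s_*$, multiply $Q_1$ by $e^{-y}$ on the arc $|\theta-\pi|<w$, and redefine it on $|\theta|<w$ so as to remain in $\mathcal Q$. The second change increases the function. It therefore lowers $T$, and it lowers $I$ by an amount that tends to zero with $w$, uniformly in $y\ge0$.

By continuity we can choose $y$ so that $I(Q)=\beta\log2$. Then $yw/\pi\to2(s-s_*)\log2$ as $w\to0$, and
$$T(Q)\le T(Q_1)+\frac{yw}{4\pi\cos^2(w/2)}\longrightarrow\kappa(s).\qquad\square$$

### Two consecutive grids

The samples at resolution $j$ have spectral density
$$f_j(e^{i\theta})=\frac{2\pi}{\Delta_j}\sum_{k\in\mathbb Z}f\Big(\frac{\theta+2\pi k}{\Delta_j}\Big)$$
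with respect to normalized arc length, and $\log f_j$ is integrable. By the Szegő–Kolmogorov theorem, $f_j=|\Theta_j|^2$, where $\Theta_j$ is an outer function in the Hardy space $H^2$, and $\sigma_j=\Theta_j(0)$ is the standard deviation of the one-step prediction error. By (5),
$$\sigma_j\le C2^{-sj}.\tag{8}$$

Fix $j$ and write $\Delta=\Delta_{j+1}$. Since $2f_j(z^2)=f_{j+1}(z)+f_{j+1}(-z)$, the outer function $m_j(z)=\Theta_{j+1}(z)/\Theta_j(z^2)$ satisfies
$$Q_j:=\tfrac12|m_j|^2\in\mathcal Q,\qquad I(Q_j)=\log2+2\log(\sigma_j/\sigma_{j+1}).\tag{9}$$

The isometry $X(-k\Delta)\mapsto z^k\Theta_{j+1}$ identifies the complexification of $\mathcal P_{j+1}$ with $H^2$. It sends the normalized innovation at time $-k\Delta$ to $z^k$. By Beurling's theorem, it sends $\mathcal P_j$ to
$$\mathcal M_j=\{m_j(z)u(z^2):u\in H^2\},$$
which has the orthonormal basis $z^{2k}m_j$, $k\ge0$.

Let $k_r(z)=1/(1-rz)$, the reproducing kernel of $H^2$ at $r$. The Poisson formula for $\log|m_j(r)|$ gives
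$$\operatorname{dist}^2(k_r,\mathcal M_j)=\frac1{1-r^2}-\frac{|m_j(r)|^2}{1-r^4}=\frac{1-\exp\{-(1-r^2)T_r(Q_j)\}}{1-r^2}.\tag{10}$$

Let $c(t)$ be the covariance of $X(t)$ with the normalized innovation at time $0$ on the finer grid. The projection of $X(t)$ on $\mathcal P_{j+1}$ corresponds to
$$v_t(z)=\sum_{k\ge0}c(t+k\Delta)z^k .$$
Since $c(t)^2=V_{j+1}(t+\Delta)-V_{j+1}(t)$, we have $\|c\|_2^2=\Delta\{V(1)+o(1)\}$. For a family $u=(u_t)$ in $H^2$, write $\|u\|_*^2=\|c\|_2^{-2}\int_0^1\|u_t\|^2dt$. Put
$$D_j=\frac{L_j-L_{j+1}}{\Delta V(1)}=2\ell_j-\ell_{j+1},\qquad d_j^2=\|c\|_2^{-2}\int_0^1\operatorname{dist}^2(v_t,\mathcal M_j)\,dt .$$
The last integral equals $L_j-L_{j+1}$. Hence $d_j^2=D_j\{1+o(1)\}$ and $\Delta d_j^2\to0$.

The next lemma says that a high-pass filter turns $v_t$ into nearly a multiple of $k_r$.

**Lemma A.2.** *Define $\rho_t$ by*
$$\frac{1-z}{1-rz}\,v_t=c(t)k_r+\rho_t,$$
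*and let $\eta=\Delta/(1-r)$. For large $j$ and $\eta\le1$, we have $\|\rho\|_*^2\le C\eta^\gamma/\Delta$, where $C$ does not depend on $r$.*

*Proof.* Bessel's inequality for the innovations and (6) give
$$\int_{\mathbb R}|c(t+u)-c(t)|^2dt\le\int_0^\Delta\|X(t+u)-X(t)\|^2dt\le C\Delta|u|^\gamma.\tag{11}$$
We have $\rho_t=k_r\{(1-z)v_t-c(t)\}$ and
$$k_r=\sum_{i\ge1}\pi_i\,(1+z+\dots+z^{i-1}),\qquad\pi_i=(1-r)r^{i-1},$$
where the $\pi_i$ sum to one. By convexity,
$$\|\rho_t\|^2\le\sum_{i\ge1}\pi_i\sum_{k\ge0}\big|c(t+k\Delta)-c(t+(k-i)_+\Delta)\big|^2 .$$

Integrate over $0\le t\le1$ and apply (11). The intervals $[k\Delta,1+k\Delta)$ cover each point at most $1/\Delta$ times, so the terms with $k\ge i$ contribute at most $C(i\Delta)^\gamma$. Those with $k<i$ contribute at most $C(i\Delta)^{1+\gamma}$. Averaging over the geometric law $(\pi_i)$ gives $C(\eta^\gamma+\eta^{1+\gamma})$. It remains to divide by $\|c\|_2^2$. $\square$

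**Lemma A.3.** *For each $\epsilon>0$ and all large $j$, there is $r\in[1-\epsilon,1)$ with*
$$T_r(Q_j)\le(1+\epsilon)D_j+\epsilon .$$

*Proof.* Multiplication by $B(z)=(1-z^2)/(1-r^2z^2)$ maps $\mathcal M_j$ into itself and has norm $2/(1+r^2)$. Also,
$$Bv_t=c(t)k_r+c(t)\frac{(1-r)z}{1-r^2z^2}+\frac{1+z}{1+rz}\,\rho_t .$$
The middle term has norm at most $|c(t)|\sqrt{1-r}$, and $|1+z|\le2|1+rz|$ on the circle. Minkowski's inequality gives
$$\operatorname{dist}(k_r,\mathcal M_j)\le\frac{2d_j}{1+r^2}+\sqrt{1-r}+2\|\rho\|_* .$$

Fix a small $\epsilon_0\in(0,\epsilon]$, and choose $1-r=\epsilon_0/(1+d_j^2)$. Then $\eta=\Delta(1+d_j^2)/\epsilon_0\to0$. Since $\gamma>1$, Lemma A.2 gives, for large $j$,
$$\|\rho\|_*^2\le C\eta^{\gamma-1}(1+d_j^2)/\epsilon_0\le\epsilon_0(1+d_j^2).$$
Consequently,
$$\operatorname{dist}^2(k_r,\mathcal M_j)\le d_j^2+C\sqrt{\epsilon_0}\,(1+d_j^2),\qquad x:=(1-r^2)\operatorname{dist}^2(k_r,\mathcal M_j)\le C\epsilon_0,$$
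where the constants are absolute. By (10),
$$T_r(Q_j)\le\frac{-\log(1-x)}{1-r^2}\le\frac{\operatorname{dist}^2(k_r,\mathcal M_j)}{1-x}.$$
The lemma follows on taking $\epsilon_0$ small enough. $\square$

### Proof of Theorem 3.2

Combine Lemma A.1(i), Lemma A.3 and (9). For every $\epsilon>0$ and all large $j$,
$$(1+\epsilon)D_j+\epsilon\ \ge\ \kappa(s)+\frac\nu2\Big\{\log\frac{\sigma_j}{\sigma_{j+1}}-s\log2\Big\}.\tag{12}$$
By (8), the sum of the terms in braces over $j<J$ is bounded below. Letting $J\to\infty$ and then $\epsilon\to0$ gives $\liminf J^{-1}\sum_{j<J}D_j\ge\kappa(s)$. Finally,
$$\sum_{j<J}D_j=\sum_{j<J}\ell_j+\ell_0-\ell_J\le\sum_{j<J}\ell_j+\ell_0 .\qquad\square$$

### Proof of Theorem 3.3

Repeat the preceding argument with $f_j$, $\Theta_j$, $\sigma_j$ and the innovations taken from the sequence $\xi_j(k\Delta_j)$. The refinement equation gives
$$\xi_j(t)=\sum_l\mu_l\,\xi_{j+1}(t-l\Delta_{j+1}),$$
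so the spaces $\mathcal P_j$ increase. Their union is dense in $\mathcal P$, by mean-square continuity. The function $\log f_j$ is integrable because the Fourier transform of $\phi$ is entire and not identically zero. The bound (8) follows from (5) and $\phi\in L^1$.

The filter is now $m_j(z)=\mu(z)\Theta_{j+1}(z)/\Theta_j(z^2)$. We still have $Q_j=|m_j|^2/2\in\mathcal Q$, but $I(Q_j)$ in (9) gains the term $2s_\phi\log2$. The function $m_j\in H^\infty$ need not be outer. By subharmonicity, the last equality in (10) then becomes "$\ge$", which is the direction used in Lemma A.3. Lemma A.2 is unchanged.

Applying Lemma A.1(i) with $s+s_\phi$ gives (12) with $\kappa(s+s_\phi)$ in place of $\kappa(s)$, and the proof ends as before. $\square$

### Auxiliary results for the examples

**Lemma A.4.** *Let a spectral density $f$ extend analytically to a neighbourhood of the strip $0\le\operatorname{Im}\lambda\le1/2$. Suppose that $h$ is analytic in the closed upper half-plane, with $|h(\lambda)|\le C/|\lambda+i|$ there. If $|f|\le C|h|^2$ on the strip and $|h|^2\le Cf$ on $\mathbb R$, then the stationary Gaussian process with density $f$ is geometrically $\alpha$-mixing.*

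*Proof.* Let $U=\sum u_kX(\tau+t_k)$ and $U'=\sum u'_kX(-t_k')$ be finite sums with $t_k,t_k'\ge0$. Put $P(\lambda)=\sum u_ke^{it_k\lambda}$, and define $P'$ likewise. Then
$$\mathbb EUU'=\int_{\mathbb R} e^{i\tau\lambda}P(\lambda)P'(\lambda)f(\lambda)\,d\lambda .$$
Move the contour to $\operatorname{Im}\lambda=1/2$. The functions $Ph$ and $P'h$ belong to the Hardy space of the half-plane, so their $L^2$ norms on that line do not exceed their norms on $\mathbb R$. Thus $|\mathbb EUU'|\le Ce^{-\tau/2}\|U\|\,\|U'\|$.

For Gaussian processes, the maximal correlation between past and future equals the maximal linear correlation (Kolmogorov & Rozanov, 1960), and it bounds the $\alpha$-mixing coefficient. $\square$

For an almost everywhere positive function $F$ on $\mathbb R$, put
$$F^\circ(\omega)=\sum_{k\in\mathbb Z}F(\omega+2\pi k),\qquad \mathcal T(F)=\frac1{2\pi}\int_{\mathbb R}\log\frac{F^\circ(\omega)}{F(\omega)}\,\frac{d\omega}{\omega^2}-\frac12 .$$
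We regard functions on the circle as $2\pi$-periodic functions on $\mathbb R$, and use $\sum_k(\theta+2\pi k)^{-2}=|1-e^{i\theta}|^{-2}$. Write $F_\psi(\omega)=|\omega|^{-\beta}\exp\psi(\log|\omega|)$.

**Lemma A.5.** *For the Gaussian process with spectral density (3), $\limsup_J\ell_J\le\mathcal T(F_\psi)$.*

*Proof.* Write $F=F_\psi$. Lemma A.4 applies with $h=(1-i\lambda)^{-\beta/2}$, so (A1) holds. The paths have every Hölder smoothness below $(\beta-1)/2$, so (A2) holds as well.

Uniformly in $j$ and $|\theta|\le\pi$, we have $f_{j+1}(e^{i\theta})\asymp\Delta^{\beta-1}(\Delta+|\theta|)^{-\beta}$. Therefore
$$Q_j(z)\asymp(\Delta+|1+z|)^\beta.\tag{13}$$
By the periodicity of $\psi$, $Q_j$ converges almost everywhere to
$$Q_\infty(\theta)=\frac{F^\circ(\theta)}{F^\circ(\theta)+F^\circ(\theta+\pi)} .$$
By (13) and dominated convergence, $T_r(Q_j)\to T_r(Q_\infty)$ for each fixed $r$.

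From $F(2\omega)=2^{-\beta}F(\omega)$ we obtain $(F^\circ/F)(2\omega)=(F^\circ/F)(\omega)/Q_\infty(\omega)$. Take logarithms and integrate against $\omega^{-2}$; the integrals converge because $\beta>2$. This gives $T(Q_\infty)=\mathcal T(F)$.

Next, let $\chi(z)=\{(1+z)/2\}^k$ with an integer $k\ge\beta/2$. Since $m_j$ is outer, (13) shows that $\chi/m_j$ is bounded in $H^\infty$, uniformly in $j$. For $u\in H^2$, the function
$$m_j(z)\{(u\chi/m_j)(z)+(u\chi/m_j)(-z)\}$$
belongs to $\mathcal M_j$. Its distance from $u$ is at most $\|(1-\chi)u\|+C\|m_j(-z)u(z)\|$. Using (13) again,
$$\operatorname{dist}(u,\mathcal M_j)\le C\{\|(1-z)u\|+\Delta\|u\|\}.$$

Fix $r$, and apply this to $u_t=v_t-c(t)k_r$, for which
$$(1-z)u_t=(1-rz)\rho_t+(1-r)c(t)zk_r .$$
As $j\to\infty$, Lemma A.2 gives $\|\rho\|_*\to0$. Also $\Delta\|u\|_*\to0$, since $\|v_t\|\le\|X(0)\|$. By (10), $\operatorname{dist}^2(k_r,\mathcal M_j)\le T_r(Q_j)$. Hence
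$$\limsup_j d_j\le T_r(Q_\infty)^{1/2}+C\sqrt{1-r}.$$
Letting $r\uparrow1$ gives $\limsup D_j\le\mathcal T(F)$. The lemma follows from $\ell_J=\sum_{j\ge J}2^{J-j-1}D_j$. $\square$

It remains to realize a nearly extremal filter by a spectrum of the form (3). The usual infinite product has the required decay only at typical frequencies, so we truncate its fluctuations and then average over scales.

**Lemma A.6.** *Let $Q\in\mathcal Q$ satisfy $I(Q)=\beta\log2$, with $\beta>2$, and $T(Q)<\infty$. Then $\inf_\psi\mathcal T(F_\psi)\le T(Q)$, the infimum being over real trigonometric polynomials of period $\log2$.*

*Proof.* **Step 1: the infinite product.** Let $A(\omega)=\prod_{i\ge1}Q(\omega/2^i)$. A change of variable in each factor gives
$$\frac1{2\pi}\int_{\mathbb R}\log\frac1{A(\omega)}\,\frac{d\omega}{\omega^2}=T(Q)+\frac12<\infty .\tag{14}$$
The product of the first $n$ factors, summed over $2^n$ consecutive translates by $2\pi$, equals one. Hence $A^\circ\le1$, and $\mathcal T(A)\le T(Q)$.

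Put $\zeta(\omega)=\log\{|\omega|^\beta A(\omega)\}$. For $j\ge0$,
$$\zeta(2^j\omega)=\zeta(\omega)+\sum_{i=0}^{j-1}\{\log Q(2^i\omega)+\beta\log2\}.\tag{15}$$
The sum is $2\pi$-periodic in $\omega$. By the ergodic theorem for the doubling map, it is $o(j)$ almost everywhere.

**Step 2: truncation.** For an integer $N$, let $b_N(\omega)$ be the distance from $\log(|\omega|/\pi)$ to $(N\log2)\mathbb Z$. On the block $\pi\le|\omega|<2^N\pi$, let $\zeta_N$ be the median of $\zeta$, $b_N$ and $-b_N$. Extend it by $\zeta_N(2^N\omega)=\zeta_N(\omega)$, so that $|\zeta_N|\le b_N$ everywhere. Put
$$F_{N,j}(\omega)=|\omega|^{-\beta}\exp\zeta_N(2^j\omega),\qquad0\le j<N .$$

For $0<|\theta|<\pi$ and $\omega=\theta+2\pi k$, $k\ne0$, let $R_k(\theta)=F_{N,j}(\omega)/F_{N,j}(\theta)$. We claim that
$$\min\Big\{\frac{A(\omega)}{A(\theta)},\Big|\frac\theta\omega\Big|^{\beta+1}\Big\}\le R_k(\theta)\le\max\Big\{\frac{A(\omega)}{A(\theta)},\Big|\frac\theta\omega\Big|^{\beta-1}\Big\}.\tag{16}$$

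Suppose first that both $2^j\theta$ and $2^j\omega$ lie in the block. Between these points, $\zeta$ changes by $\zeta(\omega)-\zeta(\theta)$, by (15), and $b_N$ changes by at most $\log|\omega/\theta|$ in absolute value. The change in a median lies between the smallest and the largest change in its arguments, which gives (16).

Otherwise, since $2^j|\theta|<2^j\pi<2^j|\omega|$ and $2^j\pi$ is in the block, a zero of $b_N$ lies between $2^j|\theta|$ and $2^j|\omega|$. Then
$$|\zeta_N(2^j\omega)|+|\zeta_N(2^j\theta)|\le\log|\omega/\theta|,$$
and (16) follows again.

**Step 3: passage to the limit.** We have
$$2\pi\Big\{\mathcal T(F_{N,j})+\frac12\Big\}=\int_{-\pi}^\pi\Big\{\frac{\log(1+\sum_{k\ne0}R_k)}{|1-e^{i\theta}|^2}-\sum_{k\ne0}\frac{\log R_k}{(\theta+2\pi k)^2}\Big\}\,d\theta.\tag{17}$$
By (16),
$$\log\Big(1+\sum_{k\ne0} R_k\Big)\le\log\frac1{A(\theta)}+C|\theta|^{\beta-1},\qquad|\log R_k|\le\log\frac1{A(\omega)A(\theta)}+(\beta+1)\log\Big|\frac\omega\theta\Big| .$$
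In view of (14) and $\beta>2$, these bounds give an integrable majorant in (17) that does not depend on $N$ or $j$.

Take $j=\lfloor xN\rfloor$ with $0<x<1$. For almost every fixed $\omega$, $b_N(2^j\omega)$ grows linearly in $N$, while $\zeta(2^j\omega)=o(N)$. Thus, for almost every $\theta$ and each $k$, we eventually have $R_k(\theta)=A(\theta+2\pi k)/A(\theta)$. Dominated convergence in $(x,\theta,k)$ yields
$$\frac1N\sum_{j<N}\mathcal T(F_{N,j})\longrightarrow\mathcal T(A).$$

**Step 4: averaging and smoothing.** The geometric mean of $F_{N,0},\dots,F_{N,N-1}$ has the form $F_{\psi_N}$, with $\psi_N$ bounded and of period $\log2$. By Hölder's inequality,
$$\mathcal T(F_{\psi_N})\le\frac1N\sum_{j<N}\mathcal T(F_{N,j}).$$
The Fejér means of $\psi_N$ converge to it boundedly and almost everywhere. Their ratios $R_k$ are uniformly comparable to $|\theta/\omega|^\beta$, so by (17) their values of $\mathcal T$ converge to $\mathcal T(F_{\psi_N})$. $\square$

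### Proof of Theorem 4.1

Choose $s'>s$ with $\kappa(s')<\kappa(s)+\epsilon/2$, and put $\beta=2s'+1$. Lemmas A.1(ii) and A.6 give a trigonometric polynomial $\psi$ with $\mathcal T(F_\psi)\le\kappa(s)+\epsilon$. The process with spectral density (3) has paths of every Hölder smoothness below $s'$, and hence in $B^s_{p,q}[0,1]$. It is geometrically mixing by Lemma A.4, and Lemma A.5 gives the bound on $\ell_J$. $\square$

### Proof of Theorem 4.2

**Step 1: construction.** Choose $J_1<J_2<\cdots$ with $J_k\ge2k$ and $\epsilon_J\le4^{-k-1}$ for all $J\ge J_k$. Put $n_k=2^{-k}4^{J_k}$. Let the sequence $(a_l)$ consist of $a_1=1$ followed by the numbers $4^{J_k}$, each repeated $n_k$ times. Then $\sum_l1/a_l<\infty$. Define
$$h(\lambda)=\prod_l(1-i\lambda/a_l)^{-1},\qquad f(\lambda)=h(\lambda)h(-\lambda)=\prod_l(1+\lambda^2/a_l^2)^{-1}.$$
All moments of $f$ are finite, so the Gaussian process with this density has infinitely differentiable paths. On the strip of Lemma A.4,
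$$\Big|\frac{h(-\lambda)}{h(\lambda)}\Big|\le\prod_l\frac{a_l+1/2}{a_l-1/2}<\infty .$$
The process is therefore geometrically mixing.

**Step 2: the Markov property.** This is an instance of a result of Levinson & McKean (1964), and we give a direct argument. The function $h$ is the characteristic function of a sum of independent exponential variables with rates $a_l$. Let $g$ be the density of this sum, and let $g_n$ and $\bar g_n$ be the densities of the sum of the first $n$ terms and of the remainder.

We may write $X=g*dB$, with $B$ a multiple of Brownian motion of variance $2\pi$ per unit time. Then
$$X_n:=\prod_{l\le n}\Big(1+\frac1{a_l}\frac{d}{dt}\Big)X=\bar g_n*dB .$$
Solving this differential equation shows that, for $t\ge0$,
$$X(t)-\int_0^tg_n(u)X_n(t-u)\,du$$
is a linear combination of $X(0),\dots,X^{(n-1)}(0)$. It therefore belongs to $\mathcal S$. By Young's inequality, $W(t)\le2\pi\int_0^tg_n(u)^2du$.

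Since $g_n\to g$ in $L^2$, and the increments of $B$ after time $0$ are independent of $\mathcal P$,
$$W(t)\le2\pi\int_0^tg(u)^2du\le V(t).$$
Hence $W=V$ on $[0,\infty)$. Thus $Z$ is Markov and $\Lambda_J\ge L_J$.

**Step 3: the rate.** At resolution $j=2J_k$, the arc $1\le|\theta|\le\pi$ receives only frequencies $|\lambda|\ge4^{J_k}$. At these frequencies $f(\lambda)\le2^{-n_k}/(1+\lambda^2)$. So $f_j$ has mass at most $\pi2^{-n_k}$ on this arc, and total mass at most $\pi$. Jensen's inequality, applied on the arc and on its complement, gives
$$\log\sigma_{2J_k}^2=\int\log f_{2J_k}\le C-\tfrac12n_k\log2 .$$

On the other hand, (12) with $s=2$ gives $\log(\sigma_j/\sigma_{j+1})\le C(1+2^jL_j)$ for all $j$. Summing over $j<2J$, and using that $L_j$ decreases,
$$\log(\sigma_0/\sigma_{2J})\le C(2^J+4^JL_J).$$
Taking $J=J_k$ and comparing the two bounds, we find, for large $k$,
$$L_{J_k}\ge C^{-1}2^{-k}-C2^{-J_k}\ge4^{-k}.$$
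For such $k$ and $J_{k-1}\le J\le J_k$, it follows that $L_J\ge L_{J_k}\ge4^{-k}\ge\epsilon_J$. $\square$
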